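\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{The Levenshtein bound for the spectrum of real symmetric matrices with entries in a fixed interval.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far can the $d$ smallest eigenvalues of a symmetric matrix with entries in $[a,b]$ lie below the top of its spectrum? We prove that, in every order $n$, they obey Levenshtein's bound for spherical codes in $\mathbb{R}^d$, with the size and the cosine of the code replaced by two spectral quantities. Equality holds for matrices built from regular polygons, the $E_8$ root system and the Leech lattice. For nonnegative matrices and large $d$, the bound is also the exact answer on whole intervals of parameters. In particular, we find the supremum of $-\lambda_{n+1-d}/\lambda_1$ under the condition $\lambda_2\le\tau\lambda_1$ for all $\tau$ down to any fixed power of $1/d$, apart from narrow windows. As a by-product, the joint range of three eigenvalues of matrices with entries in $[0,1]$ is not semialgebraic.
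\end{abstract}

\section{Introduction}

Let $S_n[a,b]$ be the set of real symmetric $n\times n$ matrices with entries in $[a,b]$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A\in S_n[a,b]$. The spread of $A$ is $\lambda_1-\lambda_n$ (see \cite{Mi}). Write $x_+=\max(x,0)$. For an integer $d\le n$ and a level $t\ge0$ we put
\begin{equation}\label{sp}
s=\sum_{j=1}^{d}(t-\lambda_{n+1-j})_+,\qquad p=\sum_{i=1}^{n}(\lambda_i-t)_+ \,+\,n(-a)_+ .
\end{equation}
We call $s$ a \emph{partial spread}. For $d=1$ and $t=\lambda_1$ it is the spread. From now on $d\ge2$.

Zhan \cite{Zh} asked for the extremal values on $S_n[a,b]$ both of the spread and of the intermediate eigenvalues. The spread was studied further by Fallat and Xing \cite{FX}, and Biborski \cite{Bi} showed that only extreme points of $S_n[a,b]$ maximize it; see also \cite{BRTU} and \cite{CCGSS}. Later work compares several eigenvalues at once. Brooks, Linz and Lu \cite{BLL} bound the differences $\lambda_{i+1}-\lambda_{n-j}$. For $[a,b]=[0,1]$, Paulin \cite{Pa} found the limiting joint range of $(\lambda_1,\lambda_2)/n$, and Hou and Lu \cite{HL} found that of $(\lambda_1,\lambda_n)/n$. Both sets are semialgebraic. A general reduction of extremal eigenvalue problems to finitely many blocks is given in \cite{FS}.

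It is also known that the top of the spectrum of a nonnegative matrix restricts the bottom, beyond the Perron--Frobenius inequality $-\lambda_n\le\lambda_1$. Buhai, Hua, Steurer and V\'ari-Kakas \cite{BHSV} showed that a graph with few large positive eigenvalues has few large negative ones. Inequalities modelled on those for strongly regular graphs are proved by Balla \cite{Ba} and Ihringer \cite{Ih}, and the two spectral gaps are compared in \cite{DHLZ}.

In this paper we look for the exact form of this restriction. Let $L_d(c)$ be Levenshtein's upper bound for the number of unit vectors in $\mathbb{R}^d$ with pairwise inner products at most $c$. \textbf{Theorem 5} states that every $A\in S_n[a,b]$ satisfies
\begin{equation}\label{main}
s-p\le t\,L_d(p/s)\qquad\text{whenever } p<s .
\end{equation}
No regularity, rank or multiplicity condition is imposed. The bound for codes is the special case of a shifted Gram matrix.

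To discuss sharpness, define for $0<\tau<1$
\begin{equation*}
\Phi_d(\tau)=\sup\Big\{\frac{-\lambda_{n+1-d}}{\lambda_1}\ :\ n\ge d,\ \ 0\ne A\in S_n[0,1],\ \ \lambda_2\le\tau\lambda_1\Big\}.
\end{equation*}
For $0<c<1$ and $N=L_d(c)$ let
\begin{equation}\label{curve}
\tau(c)=\frac{1-c}{1-c+cN},\qquad \sigma(c)=\frac{N/d-1+c}{1-c+cN}.
\end{equation}
The function $\tau(c)$ decreases continuously from $1$ to $0$, and we shall see that $\Phi_d(\tau(c))\le\sigma(c)$. Codes can attain $L_d(c)$ only for isolated values of $c$. In contrast, \textbf{Theorem 8} shows that for large $d$ the equality $\Phi_d(\tau(c))=\sigma(c)$ holds whenever $L_d(c)$ is polynomial in $d$ and avoids certain narrow windows. Two explicit consequences are
\begin{gather*}
\Phi_d(\tau)=\sqrt{\tau+(1-\tau)/d}\qquad(d\ge16,\ \ 2d^{-3/2}\le\tau<1),\\
\lim_{d\to\infty}\sqrt d\;\Phi_d(d^{-r})=1/\xi_{\lceil r\rceil}\qquad(r>1,\ \ r\notin\mathbb{Z}),
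\end{gather*}
where $\xi_k$ is the largest zero of the Hermite polynomial $\He_k$. In the last section we take $d=2$ and show that the joint range of $(\lambda_1,\lambda_2,\lambda_{n-1})/n$ is not semialgebraic.

Positive definite polynomials are used as in the linear programming method of \cite{DGS}, and the polynomials and the quadrature formula are Levenshtein's. The new difficulty is that the rows of an eigenvector matrix have arbitrary lengths and need not be separated. \textbf{Lemma 1} overcomes it at the price of a stronger positivity condition, and \textbf{Lemma 2} shows that Levenshtein's polynomials meet this condition in every degree.

\section{The partial spread and positive definite polynomials.}

Let $\mu$ be the probability measure on $[-1,1]$ proportional to $(1-x^2)^{(d-3)/2}dx$. Its orthogonal polynomials, normalized by $G_l(1)=1$, are the Gegenbauer polynomials:
\begin{equation}\label{geg}
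G_0=1,\quad G_1=x,\quad (l+d-2)G_{l+1}=(2l+d-2)xG_l-lG_{l-1}.
\end{equation}
The number $H_l=1/\int G_l^2\,d\mu$ is the dimension of the space of spherical harmonics of degree $l$ in $\mathbb{R}^d$.

\vspace{2ex}
\textbf{Definition 1.} \textit{A polynomial $\varphi$ is positive definite if $\int\varphi G_l\,d\mu\ge0$ for all $l\ge0$.}

\vspace{2ex}
By Schoenberg's theorem \cite{Sc}, the matrix $(G_l(\ip{\omega_i}{\omega_j}))_{i,j}$ is positive semidefinite for any unit vectors $\omega_i\in\mathbb{R}^d$. So if $\varphi$ is positive definite and $\varphi_0=\int\varphi\,d\mu$, then both $(\varphi(\ip{\omega_i}{\omega_j}))_{i,j}$ and $(\varphi(\ip{\omega_i}{\omega_j})-\varphi_0)_{i,j}$ are positive semidefinite.

\vspace{2ex}
\textbf{Lemma 1.} \textit{Let $\varphi\ne0$ be a polynomial which is nonnegative on $[-1,1]$, and let $\gamma>0$. Suppose that $\varphi$ and $(x-\gamma)\varphi$ are positive definite. Then, for every $A\in S_n[a,b]$ and $t\ge0$,}
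\begin{equation*}
\gamma s-p\le t\,\varphi(1)/\varphi_0 .
\end{equation*}

\begin{proof}
Let $J$ be the all-ones matrix. The matrix $B=A+(-a)_+J$ has nonnegative entries. Write the sum of $(-a)_+J$ and the positive spectral part of $A-tI$ as $ZZ^T$. Let $X$ be the $n\times d$ matrix whose columns are orthonormal eigenvectors for $\lambda_{n+1-j}$, $j\le d$, multiplied by $(t-\lambda_{n+1-j})_+^{1/2}$. In the positive semidefinite order,
\begin{equation}\label{loewner}
B\preceq tI+ZZ^T-XX^T .
\end{equation}
The rows $x_i$ of $X$ and $z_i$ of $Z$ satisfy $\sum\abs{x_i}^2=s$ and $\sum\abs{z_i}^2=p$.

Put $w_i=\gamma\abs{x_i}^2-\abs{z_i}^2$, $V=\{i:w_i>0\}$ and $w=\sum_{i\in V}w_i$. Since $\gamma s-p\le w$, it is enough to bound $w$, and we may assume $V\neq\emptyset$. All indices below belong to $V$. Write $x_i=r_i\omega_i$ with $r_i>0$ and $\abs{\omega_i}=1$, and let
\begin{equation*}
\Delta_{ij}=\gamma r_ir_j-\ip{z_i}{z_j}.
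\end{equation*}
As $\abs{z_i}<\sqrt\gamma\,r_i$, we have $\Delta_{ij}>0$ and
\begin{equation*}
\frac1{\Delta_{ij}}=\sum_{k\ge0}\frac{\ip{z_i}{z_j}^k}{(\gamma r_ir_j)^{k+1}} .
\end{equation*}
By the Schur product theorem, $(1/\Delta_{ij})$ is positive semidefinite; up to scaling it is the Drury--Arveson kernel. Therefore the matrix
\begin{equation*}
Y_{ij}=\frac{w_iw_j\,\varphi(\ip{\omega_i}{\omega_j})}{\Delta_{ij}}
\end{equation*}
is positive semidefinite and has nonnegative entries. Moreover $\tr Y=\varphi(1)w$, because $\Delta_{ii}=w_i$. From $\sum Y_{ij}B_{ij}\ge0$ and \eqref{loewner} we get
\begin{equation*}
t\varphi(1)w\ \ge\ \sum_{i,j}Y_{ij}\big(\ip{x_i}{x_j}-\ip{z_i}{z_j}\big).
\end{equation*}
The bracket equals $\Delta_{ij}+r_ir_j(\ip{\omega_i}{\omega_j}-\gamma)$. With $\psi=(x-\gamma)\varphi$, the right side is thus
\begin{equation*}
\sum_{i,j}w_iw_j\,\varphi(\ip{\omega_i}{\omega_j})+\sum_{i,j}(w_ir_i)(w_jr_j)\,\frac{\psi(\ip{\omega_i}{\omega_j})}{\Delta_{ij}} .
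\end{equation*}
The first sum is at least $\varphi_0w^2$. The second is nonnegative, again by the Schur product theorem. Hence $w\le t\varphi(1)/\varphi_0$.
\end{proof}

Taking $l=0$ in \textbf{Definition 1} shows that $\gamma$ cannot exceed $\int x\varphi\,d\mu/\varphi_0$. For a sharp result we need exactly this value.

For $\varepsilon\in\{0,1\}$ let $d\mu_\varepsilon=(1+x)^\varepsilon d\mu$. Let $R_i$ be the orthogonal polynomials of $\mu_\varepsilon$ with $R_i(1)=1$, and let $h_i=1/\int R_i^2\,d\mu_\varepsilon$. Thus $R_i=G_i$ and $h_i=H_i$ when $\varepsilon=0$. We use the known inequality
\begin{equation}\label{lin}
\int R_iR_jG_l\,d\mu_\varepsilon\ge0\qquad(i,j,l\ge0).
\end{equation}
Indeed, if $\alpha\ge\beta>-1$ and $\alpha+\beta+1\ge0$, then the polynomials orthogonal on $[-1,1]$ for the weight $(1-y^2)^\alpha\abs{y}^{2\beta+1}$, normalized to be $1$ at $y=1$, have nonnegative linearization coefficients (see \cite{Sz} and \cite{Ka}). For $\alpha=\beta=(d-3)/2$ the even polynomials are $G_l(2y^2-1)$, and the odd ones are $yR_i(2y^2-1)$ with $\varepsilon=1$. This gives \eqref{lin} for both values of $\varepsilon$.

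\vspace{2ex}
\textbf{Lemma 2.} \textit{Let $\hat R_i=\sqrt{h_i}\,R_i$. Let $K=\sum_{i=0}^mk_i\hat R_i$ with all $k_i>0$, and write $xK=\sum_{i=0}^{m+1}v_i\hat R_i$. Suppose that}
\begin{equation}\label{mono}
v_0/k_0\le v_1/k_1\le\dots\le v_m/k_m .
\end{equation}
\textit{Put $\varphi=(1+x)^\varepsilon K^2$ and $\gamma=\int x\varphi\,d\mu/\varphi_0$. Then $\varphi$ and $(x-\gamma)\varphi$ are positive definite.}

\begin{proof}
Fix $l$. Let $T$ and $M$ be the matrices of multiplication by $x$ and by $G_l$ in the orthonormal basis $(\hat R_i)$. They are commuting symmetric band matrices. The matrix $T$ is tridiagonal with $T_{i,i+1}>0$, and $M$ has nonnegative entries by \eqref{lin}. Extend $k$ and $v$ by zeros and put $u=Mk$. Then
\begin{equation*}
u_i\ge0,\qquad v=Tk,\qquad v_{m+1}>0,\qquad Tu=Mv .
\end{equation*}
We have $\int\varphi G_l\,d\mu=\ip uk\ge0$ and $\int x\varphi G_l\,d\mu=\ip uv$. It remains to prove that $\ip uv\ge\gamma\ip uk$, where $\gamma=\ip vk/\ip kk$.

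For $0\le q<m$ we evaluate $\sum_{i\le q}\big(k_i(Tu)_i-u_i(Tk)_i\big)$ in two ways:
\begin{equation*}
\sum_{i\le q}\sum_jT_{ij}(k_iu_j-u_ik_j)=\sum_{i\le q}\sum_jM_{ij}(k_iv_j-v_ik_j).
\end{equation*}
On each side the terms with $j\le q$ cancel by symmetry. Hence
\begin{equation*}
T_{q,q+1}\,(k_qu_{q+1}-u_qk_{q+1})=\sum_{i\le q<j}M_{ij}(k_iv_j-v_ik_j).
\end{equation*}
Every term on the right is nonnegative. For $j\le m$ this is \eqref{mono}, and for $j>m$ we have $k_j=0$ and $v_j\ge0$. So $u_i/k_i$ is nondecreasing for $0\le i\le m$, as is $v_i/k_i$. Chebyshev's sum inequality with the weights $k_i^2$ now gives
\begin{equation*}
\ip uv\ \ge\ \sum_{i\le m}k_i^2\cdot\frac{u_i}{k_i}\cdot\frac{v_i}{k_i}\ \ge\ \frac{\ip uk\,\ip vk}{\ip kk}=\gamma\ip uk .\qedhere
\end{equation*}
\end{proof}

\section{The Levenshtein bound on $S_n[a,b]$.}

We first derive a family of linear inequalities.

\vspace{2ex}
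\textbf{Definition 2.} \textit{Let $0\le c<1$. A pair $(\varepsilon,m)$ is admissible for $c$ if $R_0(c)>R_1(c)>\dots>R_{m+1}(c)$ and $R_{m+1}(c)<0$. In this case we put}
\begin{equation}\label{data}
e_i=1-\frac{R_i(c)}{R_{m+1}(c)},\qquad N=2^\varepsilon\sum_{i=0}^mh_ie_i,\qquad \theta=\frac{\sum_{i=0}^mh_ie_i}{\sum_{i=0}^mh_ie_i^2}.
\end{equation}

\textbf{Theorem 3.} \textit{Let $(\varepsilon,m)$ be admissible for $c$. Then, for every $A\in S_n[a,b]$ and $t\ge0$,}
\begin{equation}\label{linear}
\big(c+(1-c)\theta\big)\,s\le p+\theta Nt .
\end{equation}

\begin{proof}
Admissibility gives $e_0>\dots>e_m>e_{m+1}=0$. Let $K=\sum_{i\le m}h_ie_iR_i$, so that $\int KR_i\,d\mu_\varepsilon=e_i$ for $i\le m+1$. By linearity,
\begin{equation*}
\int KF\,d\mu_\varepsilon=F(1)-\frac{F(c)}{R_{m+1}(c)}\qquad(\deg F\le m+1).
\end{equation*}
In particular,
\begin{equation}\label{repr}
\int(x-c)KF\,d\mu_\varepsilon=(1-c)F(1)\qquad(\deg F\le m).
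\end{equation}
Take $F=R_i$. In the notation of \textbf{Lemma 2} we obtain $v_i/k_i=c+(1-c)/e_i$, which increases with $i$. So \textbf{Lemma 2} applies to $\varphi=(1+x)^\varepsilon K^2$.

We have $K(1)=\sum h_ie_i$ and $\varphi_0=\sum h_ie_i^2$, so $\varphi(1)/\varphi_0=\theta N$. Taking $F=K$ in \eqref{repr} gives $\gamma=c+(1-c)\theta>0$. Now \eqref{linear} follows from \textbf{Lemma 1}.
\end{proof}

We recall Levenshtein's construction (see \cite{Le1} and Sections 5 and 6 of \cite{Le2}). Let $Q_i$ be the monic orthogonal polynomials of $(1-x)\,d\mu_\varepsilon$, and let $\zeta_i^\varepsilon$ be the largest zero of $Q_i$. Then
\begin{equation*}
\zeta_1^0<\zeta_1^1=0<\zeta_2^0<\zeta_2^1<\zeta_3^0<\dots\to1 .
\end{equation*}
The \emph{Levenshtein pair} of $c\in[0,1)$ is $(0,m)$ if $\zeta_m^1\le c<\zeta_{m+1}^0$, and $(1,m)$ if $\zeta_{m+1}^0\le c<\zeta_{m+1}^1$. Here $m\ge1$. In both cases $\zeta_m^\varepsilon<c<\zeta_{m+1}^\varepsilon$, so by interlacing
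\begin{equation}\label{signs}
Q_i(c)>0\quad(i\le m),\qquad Q_{m+1}(c)<0 .
\end{equation}
For this pair let $\eta=-Q_{m+1}(c)/Q_m(c)>0$ and
\begin{equation*}
W=Q_{m+1}+\eta Q_m,\qquad f=\frac{(1+x)^\varepsilon W^2}{x-c},\qquad L_d(c)=\frac{f(1)}{\int f\,d\mu}.
\end{equation*}
We need two of Levenshtein's results.
\begin{itemize}
\item[(L1)] The function $L_d$ is continuous and increasing, and $L_d(\zeta_m^1)=2D_m$, where $D_m=\binom{d+m-1}{m}$.
\item[(L2)] The zeros $y_0\le\dots\le y_{m+\varepsilon}=c$ of $(1+x)^\varepsilon W$ lie in $[-1,c]$. There are $\rho_i\ge0$ such that
\begin{equation}\label{quad}
\int F\,d\mu=\frac{F(1)}{L_d(c)}+\sum_i\rho_iF(y_i)\qquad(\deg F\le2m+1+\varepsilon).
\end{equation}
\end{itemize}

\textbf{Lemma 4.} \textit{The Levenshtein pair of $c$ is admissible for $c$, and for this pair $N=L_d(c)$.}

\begin{proof}
The polynomial $R_i-R_{i+1}$ vanishes at $1$, is $\mu_\varepsilon$-orthogonal to the polynomials of degree less than $i$, and has a negative leading coefficient. So it is a positive multiple of $(1-x)Q_i$. By \eqref{signs},
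\begin{equation*}
R_0(c)>\dots>R_{m+1}(c)<R_{m+2}(c).
\end{equation*}
The three-term recurrence writes $(c-1)R_{m+1}(c)$ as a positive combination of $R_m(c)-R_{m+1}(c)$ and $R_{m+2}(c)-R_{m+1}(c)$. Hence $R_{m+1}(c)<0$.

Let $K$, $\varphi$ and $\gamma$ be as in the previous proof. By \eqref{repr}, $(x-c)K$ is orthogonal with respect to $(1-x)\,d\mu_\varepsilon$ to all polynomials of degree less than $m$. It is thus a combination of $Q_m$ and $Q_{m+1}$ which vanishes at $c$, that is, a multiple of $W$. Therefore $f$ is a multiple of $(x-c)\varphi$, and
\begin{equation*}
L_d(c)=\frac{(1-c)\varphi(1)}{(\gamma-c)\varphi_0}=N .\qedhere
\end{equation*}
\end{proof}

The main inequality follows at once.

\vspace{2ex}
\textbf{Theorem 5.} \textit{Let $A\in S_n[a,b]$, $2\le d\le n$ and $t\ge0$, and let $s$ and $p$ be given by \eqref{sp}. If $p<s$, then}
\begin{equation*}
s-p\le t\,L_d(p/s).
\end{equation*}

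\begin{proof}
Apply \eqref{linear} to $c=p/s$ and its Levenshtein pair. The terms $cs$ and $p$ cancel, and we divide by $\theta$.
\end{proof}

Only the endpoint $a$ enters here. The same theorem for $-A$ bounds the $d$ largest eigenvalues in terms of $b$.

\vspace{2ex}
\textit{Example 1.} Let $\Gamma$ be the Gram matrix of $n\ge d$ unit vectors in $\mathbb{R}^d$ with pairwise inner products at most $c$, where $0\le c<1$. Then $A=(1-c)I-\Gamma$ belongs to $S_n[-c,1]$. For $t=1-c$ we have $s=n$ and $p=cn$. So \textbf{Theorem 5} becomes Levenshtein's bound $n\le L_d(c)$.

\vspace{2ex}
\textbf{Corollary 6.} \textit{For $0<c<1$ we have $\Phi_d(\tau(c))\le\sigma(c)$. Equality holds if there is a spherical $2$-design of $L_d(c)$ unit vectors in $\mathbb{R}^d$ with pairwise inner products at most $c$.}

\begin{proof}
Let $N=L_d(c)$, and let $A\ne0$ be nonnegative with $\lambda_2\le\tau(c)\lambda_1$. Scale $A$ so that $\lambda_1=1-c+cN$, and take $t=1-c$. Then $\lambda_2\le t$ and $p=cN$, so \eqref{linear} gives $s\le N$. Since $s\ge d(t-\lambda_{n+1-d})$, the bound follows.

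For the second part, let $\Gamma$ be the Gram matrix of the design. Then $\Gamma J=0$, and $\Gamma$ is $N/d$ times a projection of rank $d$. The nonnegative matrix $cJ+(1-c)I-\Gamma$ has the eigenvalue $1-c+cN$ once and the eigenvalue $1-c-N/d$ with multiplicity $d$. Its other eigenvalues equal $1-c$.
\end{proof}

Such designs include the regular polygons with at least five vertices, the icosahedron, the Clebsch, Schl\"afli, Higman--Sims and McLaughlin configurations, and the minimal vectors of the $E_8$ and Leech lattices (see \cite{Le1} or Table 1 of \cite{CK}).

\vspace{2ex}
\textit{Example 2.} Let $c=1/2$ and $\varepsilon=0$. For $d=8$ and $m=3$, the recurrence \eqref{geg} gives
\begin{equation*}
(e_i)=(15,8,3,\tfrac12),\qquad(h_i)=(1,8,35,112),
\end{equation*}
so $N=240$ and $\theta=2/9$. For $d=24$ and $m=5$ it gives
\begin{equation*}
(e_i)=(231,116,51,\tfrac{37}2,\tfrac{24}5,\tfrac12),\qquad(h_i)=(1,24,299,2576,17250,95680),
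\end{equation*}
so $N=196560$ and $\theta=2/25$. Take $t=\lambda_2$ in \eqref{linear}. Every symmetric nonnegative matrix with $\lambda_2\ge0$, of order at least $8$ or $24$ respectively, satisfies
\begin{gather*}
18\lambda_1+854\lambda_2+11(\lambda_{n-7}+\dots+\lambda_n)\ge0,\\
50\lambda_1+785542\lambda_2+27(\lambda_{n-23}+\dots+\lambda_n)\ge0 .
\end{gather*}
Equality holds for the matrices of the $E_8$ and Leech lattices. After scaling, their distinct eigenvalues are $241,1,-59$ and $196561,1,-16379$.

\section{The extremal value on $S_n[0,1]$ for large $d$.}

In this section we attain the bound without using a code. The matrices come from rotation invariant operators on the sphere.

\vspace{2ex}
\textbf{Lemma 7.} \textit{Let $\nu\neq0$ be a finite nonnegative measure on $[-1,1]$, and let $\nu_l=\int G_l\,d\nu$. Suppose that $0<\tau<1$, $\nu_1<0$, and $\nu_l\le\tau\nu_0$ for all $l\ge2$. Then $\Phi_d(\tau)\ge-\nu_1/\nu_0$.}

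\begin{proof}
Averaging a function over the set $\{\omega':\ip\omega{\omega'}=x\}$ preserves nonnegativity, and it multiplies the spherical harmonics of degree $l$ by $G_l(x)$. Apply this operation to the Poisson kernel $\sum_lH_l\varrho^lG_l(\ip\omega{\omega'})$, where $0<\varrho<1$, and integrate against $\nu$. We see that the continuous symmetric kernel
\begin{equation*}
\sum_{l\ge0}H_l\,\varrho^l\,\nu_l\,G_l(\ip\omega{\omega'})
\end{equation*}
is nonnegative. Its eigenvalues are $\varrho^l\nu_l$ with multiplicities $H_l$. The largest is $\nu_0$, all the others are at most $\varrho\tau\nu_0$, and $\varrho\nu_1$ occurs at least $H_1=d$ times.

Compress this operator to the step functions of a finite partition of the sphere. In the basis of normalized indicator functions we get a symmetric nonnegative matrix. As the mesh tends to $0$, the compressions converge in norm. So for fine partitions $\lambda_1\to\nu_0$, $\lambda_2<\tau\lambda_1$ and $\lambda_{n+1-d}\le\varrho\nu_1+o(1)$. It remains to scale these matrices into $S_n[0,1]$ and let $\varrho\to1$.
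\end{proof}

We shall use two classical facts. First, let $d\ge3$ and let $U$ be a coordinate of a uniformly distributed unit vector in $\mathbb{R}^{d-1}$. Laplace's formula $G_l(x)=\mathbb{E}\,(x+\mathrm{i}\sqrt{1-x^2}\,U)^l$ gives
\begin{equation}\label{laplace}
\abs{G_l(x)}\le\mathbb{E}\,\big(x^2+(1-x^2)U^2\big)^k\qquad(l\ge2k,\ \abs x\le1).
\end{equation}
Second, for fixed $i$ and $d\to\infty$, the polynomials $d^{i/2}G_i(y/\sqrt d)$ and $d^{i/2}Q_i(y/\sqrt d)$ converge to the monic Hermite polynomial $\He_i(y)$. This holds because the moments of the rescaled measures converge to the Gaussian moments. In particular, the zeros of $G_i$ and $Q_i$ are $O(d^{-1/2})$, and $\sqrt d\,\zeta_i^\varepsilon\to\xi_i$. Note also that $H_i\sim D_i\sim d^i/i!$.

\vspace{2ex}
\textbf{Theorem 8.} \textit{For every $\delta\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$ and $0<c<1$, and suppose that}
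\begin{equation}\label{window}
L_d(c)\le d^{1/\delta},\qquad\abs{L_d(c)-2D_j}\ge\delta D_j\quad\text{for all }j\ge1 .
\end{equation}
\textit{Then $\Phi_d(\tau(c))=\sigma(c)$.}

\begin{proof}
Let $N=L_d(c)$, and let $(\varepsilon,m)$ be the Levenshtein pair of $c$. With the nodes and weights of \eqref{quad}, let $\nu$ be the measure with mass $N\rho_i(c-y_i)\ge0$ at $y_i$. Applying \eqref{quad} to $(c-x)F$ gives
\begin{equation}\label{nu}
\int F\,d\nu=(1-c)F(1)+N\int(c-x)F\,d\mu\qquad(\deg F\le2m+\varepsilon).
\end{equation}
Hence
\begin{equation*}
\nu_0=1-c+cN,\qquad\nu_1=1-c-N/d<0,\qquad\nu_l=1-c\quad(2\le l\le2m+\varepsilon).
\end{equation*}
By \textbf{Lemma 7} and \textbf{Corollary 6}, it suffices to prove that $\nu_l\le1-c$ for all $l>2m+\varepsilon$.

We start with $\varepsilon=0$ and $l=2m+1$. Let $E(F)$ be the right side of \eqref{quad} minus the left side. Then $\nu_l=1-c-N\,E((x-c)G_l)$. The functional $E$ vanishes in degrees up to $2m+1$, so it has the same sign on all polynomials of degree $2m+2$ with positive leading coefficient. One of them is $(x-1)Q_mW$, which vanishes at $1$ and at every $y_i$. Therefore
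\begin{equation*}
E\big((x-1)Q_mW\big)=\int(1-x)Q_mW\,d\mu=\eta\int(1-x)Q_m^2\,d\mu>0,
\end{equation*}
and $\nu_{2m+1}\le1-c$.

It remains to treat $l\ge2m+2$, for either value of $\varepsilon$. Suppose that the required inequality fails for a sequence of pairs $(d,c)$ satisfying \eqref{window} with $d\to\infty$. By (L1), $2D_m\le N\le2D_{m+1}$. So $m$ is bounded, and we may assume that $m$ and $\varepsilon$ are constant. Then $c=O(d^{-1/2})$ and $\nu_0=O(d^{m+1/2})$.

All nodes except possibly $y_0$ are $O(d^{-1/2})$. For $\varepsilon=0$, this is because the zeros of $Q_m$ separate those of $W$, the largest of which is $c$. For $\varepsilon=1$ we have $\sqrt d\,c\to\xi_{m+1}$, and hence $\sqrt d\,\eta\to0$. So $d^{(m+1)/2}W(y/\sqrt d)\to\He_{m+1}(y)$, and all zeros of $W$ are $O(d^{-1/2})$.

Since $\mathbb{E}\,U^{2k}=O(d^{-k})$ for fixed $k$, inequality \eqref{laplace} gives
\begin{equation*}
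\abs{G_l(x)}\le x^{2m+2}+O(x^{2m}/d+d^{-m-1}),
\end{equation*}
uniformly in $l\ge2m+2$ and $\abs x\le1$. Put $\beta=\abs{y_0}$ and $\kappa=N\rho_0(c-y_0)$. We obtain
\begin{equation}\label{tail}
\sup_{l\ge2m+2}\nu_l\le\kappa\beta^{2m}\big(\beta^2+O(1/d)\big)+O(d^{-1/2}).
\end{equation}
We show that, along a subsequence, the right side stays below a constant smaller than $1$. As $1-c\to1$, this is a contradiction.

\textit{Case 1.} Let $\varepsilon=1$, so that $y_0=-1$. Formula \eqref{quad} for $G_{m+1}^2$ gives $1/H_{m+1}\ge1/N+\rho_0$. By \eqref{window}, $N\le(2-\delta)D_{m+1}$. Thus
\begin{equation*}
\kappa\le(1+c)(N/H_{m+1}-1)\le1-\delta+o(1).
\end{equation*}

\textit{Case 2.} Let $\varepsilon=0$, and let $\sqrt d\,\beta$ be bounded. Since $\kappa\le\nu_0$, the right side of \eqref{tail} is $O(d^{-1/2})$.

\textit{Case 3.} Let $\varepsilon=0$ and, after passing to a subsequence, $\sqrt d\,\beta\to\infty$. Then $y_0=-\beta$. Put $g=\prod_{i=1}^{m-1}(x-y_i)$ and
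\begin{equation*}
F_1=G_{m+1}\,g,\qquad F_2=G_m\,(x-c)\,g .
\end{equation*}
Both polynomials have degree $2m$, and all their zeros are $O(d^{-1/2})=o(\beta)$. Hence $F_j(1)\to1$ and $F_j(-\beta)\sim\beta^{2m}$ for $j=1,2$.

The polynomial $G_{m+1}$ is orthogonal to $(c-x)g$, and $\nu$ has no mass at $y_m=c$. So \eqref{nu} for $F_1$ reads $\kappa F_1(-\beta)=(1-c)F_1(1)$. Therefore $\kappa\beta^{2m}\to1$.

The leading coefficient of $G_m$ tends to $1$, so $\int F_2\,d\mu\sim1/H_m$. Formula \eqref{quad} for $F_2$ gives
\begin{equation*}
\frac N{H_m}\sim F_2(1)+\frac{\kappa}{\beta+c}\,F_2(-\beta)\sim1+\frac1\beta .
\end{equation*}
By \eqref{window}, $N\ge(2+\delta)D_m$, and so $\beta\le(1+\delta)^{-1}+o(1)$. The right side of \eqref{tail} is thus at most $(1+\delta)^{-2}+o(1)$.
\end{proof}

For the first piece of the curve we can give explicit constants. The upper bound in the next corollary is of Krein type, and is close in spirit to the results of \cite{BHSV} and \cite{Ih}.

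\vspace{2ex}
\textbf{Corollary 9.} \textit{For all $d\ge2$ and $0<\tau<1$,}
\begin{equation*}
\Phi_d(\tau)\le\sqrt{\tau+(1-\tau)/d}.
\end{equation*}
\textit{Equality holds if $d\ge16$ and $\tau\ge2d^{-3/2}$.}

\begin{proof}
The pair $(0,1)$ is admissible for $0\le c<d^{-1/2}$, and \eqref{data} gives
\begin{equation*}
N=\frac{d(1-c)(2+(d+1)c)}{1-dc^2}.
\end{equation*}
If $s^2>dp^2$, then \eqref{linear} with $c=p/s$ yields $s^2-dp^2\le dt(2s+(d+1)p)$. Otherwise this inequality is trivial. It can be written as
\begin{equation*}
(s-dt)^2\le d(p+t)(p+dt).
\end{equation*}
For a nonnegative matrix with $\lambda_1=1$ and $\lambda_2\le\tau$ take $t=\tau$. Then $p=1-\tau$ and $s-dt\ge-d\lambda_{n+1-d}$, which proves the bound.

For the equality, put $q=(1-\tau)/d$ and $\sigma=\sqrt{\tau+q}$, and let $\nu$ be the unit mass at $-\sigma$. By \eqref{geg},
\begin{equation*}
\nu_1=-\sigma,\qquad\nu_2=\tau,\qquad\nu_3=\sigma\big(2-(d+2)\tau\big)/d .
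\end{equation*}
If $d\tau\ge2$, then $\nu_3\le0$. Otherwise $\nu_3\le d^{-3/2}\sqrt{1+d\tau}\,(2-d\tau)\le2d^{-3/2}\le\tau$.

For $l\ge4$ we use \eqref{laplace} with $1-\sigma^2=(d-1)q$, $\mathbb{E}\,U^2=1/(d-1)$ and $\mathbb{E}\,U^4=3/(d^2-1)$. It gives $\nu_l\le\tau^2+4\tau q+6q^2$. This is at most $\tau$ when $6q\le(d-4)\tau$, which holds because $q\le1/d$ and $d-4\ge3\sqrt d$. Now apply \textbf{Lemma 7}.
\end{proof}

For smaller $\tau$ all degrees take part, and there is an infinite sequence of transitions.

\vspace{2ex}
\textbf{Corollary 10.} \textit{If $r>1$ is not an integer, then $\sqrt d\;\Phi_d(d^{-r})\to1/\xi_{\lceil r\rceil}$ as $d\to\infty$.}

\begin{proof}
Fix $m\ge1$ and $y\in(\xi_m,\xi_{m+1})$, and let $c=y/\sqrt d$. For large $d$ the Levenshtein pair of $c$ is $(0,m)$. By \eqref{data},
\begin{equation*}
L_d(c)\sim\frac{d^{m+1/2}}{m!}\cdot\frac{\He_m(y)}{\abs{\He_{m+1}(y)}} .
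\end{equation*}
So $\tau(c)$ has order $d^{-m}$, and $\sqrt d\,\sigma(c)\to1/y$. Condition \eqref{window} holds with a fixed $\delta$, and hence $\sqrt d\;\Phi_d(\tau(c))\to1/y$.

Let $k=\lceil r\rceil$. Use this with $y\in(\xi_{k-1},\xi_k)$ and with $y'\in(\xi_k,\xi_{k+1})$. Since $\Phi_d$ is nondecreasing and $k-1<r<k$, all limit points of $\sqrt d\;\Phi_d(d^{-r})$ lie in $[1/y',1/y]$. Let $y$ and $y'$ tend to $\xi_k$.
\end{proof}

\section{The extremal value on $S_n[0,1]$ for $d=2$.}

Let $d=2$, let $k\ge5$ be an integer, and let $c_k=\cos(2\pi/k)$. Write $k=2m+2+\varepsilon$. Here $R_i(\cos\vartheta)=\cos((i+\varepsilon/2)\vartheta)/\cos(\varepsilon\vartheta/2)$. So the pair $(\varepsilon,m)$ is admissible for $c_k$, and
\begin{equation*}
e_i=1+\cos\frac{(2i+\varepsilon)\pi}{k}.
\end{equation*}
The sums $2^\varepsilon\sum h_ie_i$ and $2^\varepsilon\sum h_ie_i^2$ are the sums of $1+\cos\vartheta$ and of its square over $k$ equally spaced angles. Hence $N=k$ and $\theta=2/3$. By \eqref{linear}, every symmetric nonnegative matrix satisfies
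\begin{equation}\label{polygon}
3\lambda_1+(2k-7-2c_k)(\lambda_2)_++(2+c_k)(\lambda_{n-1}+\lambda_n)\ge0 .
\end{equation}
Equality holds for the matrix of the regular $k$-gon from the proof of \textbf{Corollary 6}.

Let $\Lambda\subset\mathbb{R}^3$ be the closure of the set of all points $(\lambda_1,\lambda_2,\lambda_{n-1})/n$, where $n\ge2$ and $A\in S_n[0,1]$. Unlike the ranges found in \cite{Pa} and \cite{HL}, this set has no finite algebraic description.

\vspace{2ex}
\textbf{Corollary 11.} \textit{The set $\Lambda$ is not semialgebraic. Moreover,}
\begin{equation*}
\Phi_2(\tau)=\tfrac12+(1+o(1))\,(\pi\tau/2)^{2/3}\qquad(\tau\to0).
\end{equation*}

\begin{proof}
Let $\tau_k$ and $\sigma_k$ be given by \eqref{curve} with $c=c_k$ and $N=k$. Put
\begin{equation*}
\Psi(\tau)=\sup\{-z/x:\ (x,y,z)\in\Lambda,\ x>0,\ y\le\tau x\}.
\end{equation*}
Inequality \eqref{polygon} remains true with $\lambda_n$ replaced by $\lambda_{n-1}$, and then it passes to the closure. Together with the polygon matrix it shows that $\Psi(\tau_k)=\Phi_2(\tau_k)=\sigma_k$.

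If $\Lambda$ were semialgebraic, then so would be $\Psi$, and all the points $(\tau_k,\sigma_k)$ would lie on an algebraic curve. The substitution \eqref{curve} between $(c,N)$ and $(\tau,\sigma)$ is birational. So a nonzero polynomial $F$ would satisfy $F(1/k,\cos(2\pi/k))=0$ for all $k\ge5$. By the identity theorem, $F(z,\cos2\pi z)$ would vanish identically. This is impossible, since the cosine is not an algebraic function.

Finally, $\sigma_k-\frac12=(k-3)\tau_k/2$ and $\tau_k\sim2\pi^2/k^3$. This gives the asymptotic formula along the sequence $\tau_k$. It extends to all $\tau$, because $\Phi_2$ is monotone and $\tau_{k+1}/\tau_k\to1$.
\end{proof}

For fixed $d$ and small $\tau$, and inside the windows excluded by \eqref{window}, the upper bound of \textbf{Corollary 6} holds, but in general we have no matching construction. We end with the corresponding question.

\vspace{2ex}
\textbf{Problem.} \textit{Determine $\Phi_2$ between the points $\tau_k$, and for fixed $d\ge3$ find the precise behaviour of $\Phi_d(\tau)$ as $\tau\to0$.}

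\begin{thebibliography}{99}
\bibitem{Ba} I. Balla, Equiangular lines via matrix projection, arXiv:2110.15842.
\bibitem{Bi} I. Biborski, Note on the spread of real symmetric matrices with entries in fixed interval, arXiv:2103.09088.
\bibitem{BRTU} J. Breen, A. W. N. Riasanovsky, M. Tait, J. Urschel, Maximum spread of graphs and bipartite graphs, Commun. Amer. Math. Soc. 2 (2022), 417--480.
\bibitem{BLL} G. Brooks, W. Linz, L. Lu, Maximum spectral gaps of graphs, arXiv:2408.15476.
\bibitem{BHSV} R.-D. Buhai, Y. Hua, D. Steurer, A. V\'ari-Kakas, Finding colorings in one-sided expanders, Proceedings of FOCS 2025.
\bibitem{CCGSS} N. J. Calkin, R. M. Corless, L. Gonzalez-Vega, J. R. Sendra, J. Sendra, On the maximal spread of symmetric Bohemian matrices, arXiv:2510.15919.
\bibitem{CK} H. Cohn, A. Kumar, Universally optimal distribution of points on spheres, J. Amer. Math. Soc. 20 (2007), 99--148.
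\bibitem{DGS} P. Delsarte, J. M. Goethals, J. J. Seidel, Spherical codes and designs, Geom. Dedicata 6 (1977), 363--388.
\bibitem{DHLZ} Y. Ding, C. Hu, S. Liu, C. Zhou, Comparing lower and upper spectral gaps of nonnegative symmetric matrices, arXiv:2611.24742.
\bibitem{FX} S. M. Fallat, Y. Xing, On the spread of certain normal matrices, Linear Multilinear Algebra 60 (2012), 1391--1407.
\bibitem{FS} Finite-step realizations of extremal graphon eigenvalues, arXiv:2612.22504.
\bibitem{HL} W. Hou, L. Lu, Phase transitions in maximum weighted spectral spread, arXiv:2612.09339.
\bibitem{Ih} F. Ihringer, Approximately strongly regular graphs, Discrete Math. 346 (2023).
\bibitem{Ka} S. Kahler, Nonnegative and strictly positive linearization of Jacobi and generalized Chebyshev polynomials, Constr. Approx. 56 (2022).
\bibitem{Le1} V. I. Levenshtein, Designs as maximum codes in polynomial metric spaces, Acta Appl. Math. 29 (1992), 1--82.
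\bibitem{Le2} V. I. Levenshtein, Universal bounds for codes and designs, in: Handbook of Coding Theory, Elsevier, 1998, 499--648.
\bibitem{Mi} L. Mirsky, The spread of a matrix, Mathematika 3 (1956), 127--130.
\bibitem{Pa} R. Paulin, Quadratic inequalities between the largest eigenvalues of a graph, arXiv:2609.37980.
\bibitem{Sc} I. J. Schoenberg, Positive definite functions on spheres, Duke Math. J. 9 (1942), 96--108.
\bibitem{Sz} R. Szwarc, Orthogonal polynomials and a discrete boundary value problem II, SIAM J. Math. Anal. 23 (1992), 965--969.
\bibitem{Zh} X. Zhan, Extremal eigenvalues of real symmetric matrices with entries in an interval, SIAM J. Matrix Anal. Appl. 27 (2006), 851--860.
\end{thebibliography}

\end{document}
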